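# Enforcing an Ontology in Crowdsourcing: The Mildest Penalty Is a Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how mildly a payment rule for approval voting can punish ontology mistakes while leaving workers no reason to violate the ontology. The $\gamma$-score of Strimel and Stelmakh decays exponentially in the number $\ell$ of mistakes. We prove that for every family of graph ontologies, the largest fraction of the pay that a worker can be allowed to keep is a power law $\ell^{-\kappa+o(1)}$. We also prove a gap: either this fraction is at most $(2+o(1))\ln \ell/\ell$, or $\kappa<1$. Equivalently, in every hereditary class of graphs the largest fractional chromatic number at maximum degree $\ell$ is $\ell^{\kappa+o(1)}$, and orders of growth such as $\ell/\ln^2\ell$ never occur. Last, we determine up to a constant factor the worst-case cost of using one rule for all $\ell$.

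## 1 Introduction

Labeling tasks on crowdsourcing platforms often let a worker approve several alternatives. The requester usually knows which alternatives resemble one another. For example, a worker who labels a word as "Russian or Ukrainian" has given a useful coarse answer, while one who labels it as "Russian or French" has not. The requester would like the payment to steer workers toward answers of the first kind. She would also like to treat an honest worker kindly after a few stray clicks.

Strimel and Stelmakh [SS17] describe such knowledge by an *ontology graph* that joins similar alternatives. Following an idea of [BBM13], they count the dissimilar pairs on a worker's ballots to obtain an *unlabeled error rate*. They also evaluate workers by a *$\gamma$-score*, which is multiplied by $\gamma=0.05$ for every approved alternative dissimilar to the truth. They do not consider paying by this score. Incentives for approval voting are studied in [SZP15], where the mechanism treats all wrong alternatives alike.

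We ask how mild the penalty for dissimilar approvals can be if a worker who maximizes her expected pay is to have unlabeled error zero. Three observations guide our approach. First, the question is one about independent sets. A penalty is strong enough exactly when certain graphs have fractional colorings with local demands, in the sense of Kelly and Postle [KP24].

Secondly, the known bounds of this type concern particular classes of graphs. At maximum degree $\ell$, an independent set can always take a fraction $1/(\ell+1)$ of the vertices [Car79, Wei81]. The guarantee improves to order $\ln\ell/\ell$ for triangle-free graphs [She83, Mol19, MS25] and, by a recent preprint, for graphs without a fixed clique [OAI26]. It improves polynomially for graphs of bounded vector chromatic number [KMS98, FLS04].

Finally, nothing in these results suggests that other classes must behave so regularly. When the clique number replaces the degree, optimal coloring bounds of hereditary classes can be nearly arbitrary functions [BDW24]. One might therefore expect ontologies for which the right answer is $\ln^2\ell/\ell$, or for which it oscillates between two powers of $\ell$.

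We show that no such family of ontologies exists. To our knowledge, neither the existence of the exponent nor the gap above $\ln\ell/\ell$ was previously known for general hereditary classes.

## 2 Problem Formulation

### 2.1 Setting

An ontology is a graph $G=(V,E)$ on $d$ alternatives. Its complement $G'$ joins the dissimilar pairs. On each question a worker submits a *ballot* $S\subseteq V$. We call $G'[S]$ the *conflict graph* of the ballot. Its edges are what the unlabeled error rate counts, and we call $S$ *consistent* if there are none.

Suppose that the correct answer $u$ is approved. Then the worker has made $\ell(u)=\deg_{G'[S]}(u)$ *ontology mistakes*, and has approved $a(u)=|S|-1-\ell(u)$ other alternatives similar to $u$. We pay

$$\mathrm{score}(S,u)=\mathbb 1\{u\in S\}\,(1-\beta)^{a(u)}\,\phi(\ell(u)).$$

Here $\beta\in[0,1)$, and $\phi$ is a *schedule*: a nonincreasing function from $\{0,1,2,\dots\}$ to $[0,1]$ with $\phi(0)=1$. The $\gamma$-score is the case $\beta=\gamma$ and $\phi(\ell)=\gamma^\ell$. Scores are averaged over the questions, so it suffices to consider one question. The worker has a *belief* $p$, which is a probability distribution on $V$, and she maximizes her expected score.

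We say that $\phi$ *enforces* $G$ if, for every belief and every $\beta$, some optimal ballot is consistent. Thus the schedule must work however little is charged for similar alternatives. A schedule enforces a nonempty family $\mathcal G$ of ontologies if it enforces every member. Our object of study is

$$\Phi(\ell)=\sup\{\phi(\ell):\phi\text{ enforces }\mathcal G\},$$

the largest fraction of her pay that a worker can be allowed to keep after $\ell$ mistakes. The family may consist of a single ontology.

The *conflict graphs of $\mathcal G$* are the nonempty induced subgraphs of the graphs $G'$ with $G\in\mathcal G$. For a graph $H$, we write $|H|$ for the number of vertices and $\alpha(H)$ for the independence number. For vertex weights $w\ge0$, we write $w(H)$ for the total weight and $\alpha_w(H)$ for the largest weight of an independent set. The fractional chromatic number is $\chi_f(H)=\max_{w\ne0} w(H)/\alpha_w(H)$.

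### 2.2 Proposed Idea

We proceed in three steps. First, we restate enforcement in terms of conflict graphs.

**Lemma 2.1.** *A schedule $\phi$ enforces $\mathcal G$ if and only if every conflict graph $H$ and all weights $w\ge 0$ satisfy*

$$\alpha_w(H)\ge\sum_{v}w_v\,\phi(\deg_H v).\tag{1}$$

*In that case, if $\beta>0$ and a schedule $\phi'$ has $\phi'(\ell)<\phi(\ell)$ for all $\ell\ge1$, then every optimal ballot under $\phi'$ is consistent.*

Inequality (1) holds whenever some random independent set contains each $v$ with probability at least $\phi(\deg_H v)$. This is the notion studied in [KP24]. For instance, order the vertices at random and keep those that precede all their neighbors. This standard proof of the Caro–Wei bound shows that the *harmonic schedule* $1/(\ell+1)$ enforces every ontology. In particular, for $0<\gamma<1/2$, a worker who maximizes her expected $\gamma$-score has unlabeled error zero. The exponential decay is far more than is needed.

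Secondly, we reduce to uniform beliefs. Let

$$\Psi(\ell)=\inf\{\alpha(H)/|H| : H\text{ is a conflict graph of maximum degree at most }\ell\}.$$

Routine dyadic arguments show that $\Psi$ determines $\Phi$ up to logarithms.

**Lemma 2.2.** *For every family $\mathcal G$, the following hold for all $\ell\ge1$.*

1. *$\Phi(\ell)$ is the infimum of $1/\chi_f(H)$ over conflict graphs $H$ of maximum degree at most $\ell$.*
2. *$\Psi(\ell)/\big(4(\log_2\ell+3)\big)\le\Phi(\ell)\le\Psi(\ell)$.*
3. *One enforcing schedule, the same for all $\ell$, has $\phi(\ell)\ge\Psi(2\ell)/\big(4(\log_2\ell+4)^3\big)$.*

Last comes the main step. We show that a ballot which forces a harsh penalty for many mistakes contains ballots which force comparably harsh penalties for few mistakes. We find them with the help of the *$q$-spammer* of [SS17], who approves each alternative independently with probability $q$.

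## 3 Penalties and Power Laws

Let $D(H)$ be one plus the average degree of $H$. The following procedure takes an exponent $0<\theta<1$, a number of mistakes $m$, a target degree $t$, and a starting ballot.

HARD BELIEF ALGORITHM

- Among the nonempty subsets $S$ of the starting ballot, choose one maximizing $|S|/D(G'[S])^\theta$. Put $D=D(G'[S])$.
- If $D<t$, stop. In this case $S$ contains a large consistent ballot.
- Otherwise, let a $q$-spammer with $q=t/D$ vote on $S$. Discard the approved alternatives that conflict with more than $m$ approved alternatives. Return the uniform belief on the rest.

The first step is essential. A graph with no large independent set can still have large sets spanning very few edges, and sampling would make these sets independent. The maximization excludes them.

Put $C_\theta=4e\pi\theta/\sin(\pi\theta)$, with $C_0=4e$. The analysis of the algorithm gives our main result.

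**Theorem 3.1.** *Every family $\mathcal G$ has an exponent $\kappa\in[0,1]$ such that $\Phi(\ell)$ and $\Psi(\ell)$ are both $\ell^{-\kappa+o(1)}$, and a single enforcing schedule has $\phi(\ell)=\ell^{-\kappa+o(1)}$. Moreover:*

*(a) If $\kappa<1$, then $\Phi(\ell)\le\Psi(\ell)\le C_\kappa(\ell+1)^{-\kappa}$ for every $\ell\ge1$.*

*(b) If $\kappa=1$, then $\Phi(\ell)\le\Psi(\ell)\le(2+o(1))\ln\ell/\ell$, where the $o(1)$ does not depend on $\mathcal G$.*

The theorem has the following consequence for individual ontologies.

**Corollary 3.1.1.** *For every $\epsilon>0$ and every sufficiently large $m$, there is $\delta=\delta(\epsilon,m)>0$ with the following property. If an ontology is enforced by a schedule with $\phi(m)\ge(2+\epsilon)\ln m/m$, then it is also enforced by a schedule with $\phi(\ell)\ge\delta\,\ell^{-1+\delta}$ for all $\ell\ge1$.*

Note that $\delta$ does not depend on the number of alternatives. A logarithmic gain over the harmonic schedule at one value of $\ell$ thus yields a polynomial gain at all large values.

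A class of graphs is *hereditary* if it is closed under taking induced subgraphs. Every such class is the class of conflict graphs of its complements. Theorem 3.1 and Lemma 2.2 therefore give the following statement.

**Corollary 3.1.2.** *In a nonempty hereditary class, let $F(\ell)$ be the supremum of $\chi_f$ over the members of maximum degree at most $\ell$. Then $\ln F(\ell)/\ln\ell$ converges. Either the limit is less than $1$, or $F(\ell)\ge(\tfrac12-o(1))\,\ell/\ln\ell$.*

Behind the existence of the exponent is an explicit inequality, which extends a power law from one value of $\ell$ to all values.

**Theorem 3.2.** *Let $0<\theta<1$ and $m\ge1$, and suppose that $\Psi(m)>C_\theta(m+1)^{-\theta}$. Then every conflict graph $H$ has*

$$\alpha(H)\ge\frac{\Psi(m)}{2}\cdot\frac{|H|}{D(H)^\theta},$$

*and some enforcing schedule has*

$$\phi(\ell)\ge\frac{\Psi(m)\,(\ell+1)^{-\theta}}{16(\log_2\ell+4)^3}\qquad\text{for all }\ell\ge1.$$

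The proofs use several earlier ideas. Passing to a subgraph that is extremal for a power-type ratio goes back at least to [ES70]. Counting independent sets by removing vertices of large degree is the method of Kleitman and Winston [KW82]. Such counts are combined with random constructions in Ramsey theory [AR05, MV24]. What we add is a count, valid in the extremal subgraph of an arbitrary graph, that loses no logarithm in (a) and reaches the random-graph constant in (b). All proofs appear in Appendix A.

## 4 Examples

The examples in this section are translations of known results. They show how sharp Theorem 3.1 is.

### 4.1 Language Groups

**Proposition 4.1.** *Suppose that $G'$ is perfect and has clique number $\omega$. Then $\phi$ enforces $G$ if and only if $\phi(\ell)\le1/\min(\ell+1,\omega)$ for all $\ell$.*

The ontology of [SS17] consists of three language groups, so $G'$ is complete tripartite and hence perfect. Its mildest schedule is $1,\frac12,\frac13,\frac13,\dots$. A worker with two ontology mistakes can keep a third of her pay, where the $\gamma$-score leaves her $0.25\%$.

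### 4.2 Ontologies at the Edge of the Gap

Consider the ontologies in which no three alternatives are pairwise dissimilar. Their conflict graphs are the triangle-free graphs. These have chromatic number at most $(1+o(1))\ell/\ln\ell$ at maximum degree $\ell$ [Mol19], and some have independence ratio $O(\ln\ell/\ell)$ [Bol81]. Hence $\kappa=1$ and $\Phi(\ell)\ge(1-o(1))\ln\ell/\ell$. The constant $2$ in Theorem 3.1(b) therefore cannot be lowered below $1$.

### 4.3 Embedded Ontologies

For $0<\rho<1$, let $\mathcal G_\rho$ consist of the ontologies whose alternatives can be assigned unit vectors, in any dimension, so that dissimilar pairs have inner product at most $-\rho$.

**Proposition 4.2** (essentially [KMS98, FLS04])**.** *The exponent of $\mathcal G_\rho$ is $(1-\rho)/(1+\rho)$.*

A single ontology has exponent $0$, and the family in Section 4.2 has exponent $1$. So every $\kappa\in[0,1]$ occurs.

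## 5 Choosing a Single Schedule

In Proposition 4.1, the function $\Phi$ is itself an enforcing schedule. In general, leniency at one value of $\ell$ must be paid for at another. We measure this cost in terms of $\chi=\chi_f(G')$, the fractional number of consistent ballots needed to cover the alternatives.

**Theorem 5.1.** *Every ontology with $\chi\ge2$ is enforced by a schedule satisfying*

$$\phi(\ell)\ge\frac{\Phi(\ell)}{2\log_2\chi}\qquad\text{for all }\ell.$$

*Conversely, there are ontologies with arbitrarily large $\chi$ for which every enforcing schedule satisfies*

$$\phi(\ell)\le\frac{16\,\Phi(\ell)}{\log_2\chi}\qquad\text{for some }\ell.$$

For all graphs, and asymptotically for triangle-free graphs, the standard bound in terms of the maximum degree remains true when each vertex uses its own degree [KP24, MS25]. Theorem 5.1 shows that no such principle holds for all hereditary classes, even up to a universal constant factor.

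## 6 Discussion

We asked how mild an ontology-aware score can be without inviting violations. Exponential penalties are never needed, since the harmonic schedule always works. The best possible penalty is always a power law, and a family of ontologies improves on the harmonic schedule either by at most a logarithmic factor or by a polynomial one.

Two questions remain. We have located the constant in Theorem 3.1(b) only between $1$ and $2$. We have also required enforcement for arbitrarily small $\beta$. Our schedules remain valid for any fixed $\beta>0$, but milder ones may then exist, because large ballots are already discouraged.

## References

[AR05] N. Alon and V. Rödl. Sharp bounds for some multicolor Ramsey numbers. *Combinatorica*, 25, 2005.

[BBM13] M.-F. Balcan, A. Blum, and Y. Mansour. Exploiting ontology structures and unlabeled data for learning. *ICML*, 2013.

[BDW24] M. Briański, J. Davies, and B. Walczak. Separating polynomial $\chi$-boundedness from $\chi$-boundedness. *Combinatorica*, 44, 2024.

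[Bol81] B. Bollobás. The independence ratio of regular graphs. *Proceedings of the AMS*, 83, 1981.

[Car79] Y. Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.

[Chv75] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory B*, 18, 1975.

[ES70] P. Erdős and M. Simonovits. Some extremal problems in graph theory. In *Combinatorial Theory and its Applications I*, 1970.

[FLS04] U. Feige, M. Langberg, and G. Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. *SIAM Journal on Computing*, 33, 2004.

[KMS98] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45, 1998.

[KP24] T. Kelly and L. Postle. Fractional coloring with local demands and applications to degree-sequence bounds on the independence number. *Journal of Combinatorial Theory B*, 169, 2024.

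[KW82] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

[Mol19] M. Molloy. The list chromatic number of graphs with small clique number. *Journal of Combinatorial Theory B*, 134, 2019.

[MOR+06] E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154, 2006.

[MS25] A. Martinsson and R. Steiner. Local Shearer bound. *arXiv:2501.00567*, 2025.

[MV24] D. Mubayi and J. Verstraete. A note on pseudorandom Ramsey graphs. *Journal of the EMS*, 26, 2024.

[OAI26] OpenAI. A logarithmic independence bound for clique-free graphs. Preprint, github.com/openai/math, 2026.

[She83] J. Shearer. A note on the independence number of triangle-free graphs. *Discrete Mathematics*, 46, 1983.

[SS17] G. Strimel and I. Stelmakh. Exploiting ontological knowledge in crowdsourcing. Course project report, Carnegie Mellon University, 2017.

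[SZP15] N. Shah, D. Zhou, and Y. Peres. Approval voting and incentives in crowdsourcing. *arXiv:1502.05696*, 2015.

[Wei81] V. K. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.

[Zyk49] A. Zykov. On some properties of linear complexes. *Matematicheskii Sbornik*, 24, 1949.

## A Proofs

We use three standard facts about $\chi_f$. It is subadditive over partitions of the vertex set. On a disjoint union it is the maximum over the parts. It is at most $1/c$ if some random independent set contains every vertex with probability at least $c$.

*Proof of Lemma 2.1.* Suppose that $\phi$ enforces $\mathcal G$. Let $H=G'[S]$, and scale $w\ne0$ to have total weight $1$. Take $\beta=0$ and the belief $w$. The ballot $S$ earns the right side of (1), while a consistent ballot earns at most $\alpha_w(H)$. This proves (1).

Conversely, assume (1). Fix a belief $p$, a value of $\beta$, and a ballot $S$ with conflict graph $H$. Put $w_u=p_u(1-\beta)^{a(u)}$, so that $S$ earns the right side of (1). Let $I$ be an independent set of weight $\alpha_w(H)$. Every $u\in I$ has $a(u)\ge|I|-1$. So the consistent ballot $I$ earns

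$$\sum_{u\in I}p_u(1-\beta)^{|I|-1}\ge\alpha_w(H),$$

which is at least what $S$ earns.

For the last claim, suppose that $S$ is inconsistent and optimal under $\phi'$. Its expected score is positive, since some singleton has a positive expected score. If a non-isolated vertex of $H$ has positive belief, then $S$ earns strictly less under $\phi'$ than under $\phi$, and hence strictly less than $I$. Otherwise, deleting the non-isolated vertices strictly increases the expected score, because $\beta>0$. Both cases contradict optimality. □

*Proof of Lemma 2.2.* For part 1, let $c$ be the stated infimum. If $H$ has maximum degree at most $\ell$, then (1) gives $\alpha_w(H)\ge\phi(\ell)w(H)$ for all $w$. So $\Phi(\ell)\le c$.

Now define the *step schedule* $\phi_\ell$ to be $1$ at $0$, $c$ on $\{1,\dots,\ell\}$, and $0$ afterwards. In any weighted conflict graph, the vertices with degrees in $\{1,\dots,\ell\}$ contain an independent set carrying at least a fraction $c$ of their weight. Adding the isolated vertices proves (1) for $\phi_\ell$. So $\Phi(\ell)=c$.

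In part 2, the upper bound follows from $\chi_f(H)\ge|H|/\alpha(H)$. For the lower bound, let $H$ be a conflict graph of maximum degree at most $\ell$ with weights $w$. Put

$$T=\lceil\log_2\ell\rceil+2,\qquad W_i=\{v:2^i\le w_v<2^{i+1}\}\quad(i\in\mathbb Z).$$

For some residue modulo $T$, the classes $W_i$ with that residue carry at least $w(H)/T$. In each of them, choose an independent set of size at least $\Psi(\ell)|W_i|$. The union $U$ of these sets has weight at least $\Psi(\ell)w(H)/(2T)$.

Every edge inside $U$ joins different classes. Its lighter end therefore weighs at most $2^{1-T}\le1/(2\ell)$ times its heavier end. Deleting all lighter ends removes weight at most

$$\sum_{v\in U}\ell\cdot\frac{w_v}{2\ell}=\frac{w(U)}2$$

and leaves an independent set. Thus $1/\chi_f(H)\ge\Psi(\ell)/(4T)$, and $T\le\log_2\ell+3$.

For part 3, note that (1) is preserved by convex combinations. So

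$$\phi=\sum_{i\ge0}\frac{\phi_{2^i}}{(i+1)(i+2)}$$

is an enforcing schedule. The term $i=\lceil\log_2\ell\rceil$ gives $\phi(\ell)\ge\Phi(2\ell)/(\log_2\ell+3)^2$. Now apply part 2. □

Call a graph $H$ *$\theta$-critical* if no nonempty induced subgraph $J$ has $|J|/D(J)^\theta>|H|/D(H)^\theta$. The first step of the algorithm produces such a graph. Write

$$Z_H(\mu)=\sum_{I\text{ independent}}\mu^{|I|},$$

where the empty set is included.

**Lemma A.1.** *Let $H$ be $\theta$-critical, and put $N=|H|$, $D=D(H)$ and $s=1/\theta$. Then every degree of $H$ is at most $(s+1)D/2$, and for every $\mu>0$,*

$$\ln Z_H(\mu)\le\frac ND\int_0^1\frac{\ln(1+\mu Dx^s)}{x^s}\,dx.$$

*Proof.* By criticality, every set $U$ of $j\ge1$ vertices satisfies

$$D(H[U])\ge r_j:=\max\{1,\;D(j/N)^s\}.\tag{2}$$

The degree bound is trivial for $N=1$. Otherwise, note that $ND$ is the number of vertices plus twice the number of edges. Applying (2) to $H-v$ gives

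$$ND-1-2\deg v=(N-1)D(H-v)\ge ND\left(1-\frac1N\right)^{s+1}\ge ND-(s+1)D,$$

which proves the degree bound.

The function $h(r)=\ln(1+\mu r)/r$ is positive and decreasing for $r>0$. So the numbers $h_j=h(r_j)$ are nonincreasing. Put $P_j=h_1+\dots+h_j$. We claim that

$$Z_{H[U]}(\mu)\le e^{P_j}\qquad\text{whenever }|U|=j.$$

We use induction on $j$, the case $j=0$ being trivial. By (2), some $v\in U$ has a closed neighborhood $B$ in $H[U]$ with $|B|\ge r_j$. Since the $h_i$ are nonincreasing, $P_j-P_{j-|B|}\ge r_jh_j$. Hence

$$\begin{aligned}
Z_{H[U]}(\mu)&=Z_{H[U\setminus\{v\}]}(\mu)+\mu Z_{H[U\setminus B]}(\mu)\\
&\le e^{P_j}\left(e^{-h_j}+\mu e^{-r_jh_j}\right).
\end{aligned}$$

Put $y=e^{-r_jh_j}=1/(1+\mu r_j)$. As $r_j\ge1$, Bernoulli's inequality gives

$$e^{-h_j}=y^{1/r_j}\le1-\frac{1-y}{r_j}=1-\mu y.$$

So the expression in parentheses is at most $1$, which proves the claim.

Finally, the monotonicity of $h$ gives

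$$h_j\le h\big(D(j/N)^s\big)\le N\int_{(j-1)/N}^{j/N}h(Dx^s)\,dx.$$

Summing over $j$ completes the proof. □

**Lemma A.2.** *Let $H$ be a $\theta$-critical conflict graph, with $N,D,s$ as above. Let $0<t\le D$, $\lambda>1$ and $m\ge1$. Let $R$ contain each vertex independently with probability $q=t/D$, and put*

$$\sigma=\frac1N\sum_v\mathbf{Pr}[v\text{ has at most }m\text{ neighbors in }R].$$

*Then*

$$\sigma\,\Psi(m)\le\frac1{t\ln\lambda}\int_0^1\frac{\ln(1+\lambda tx^s)}{x^s}\,dx.$$

*Proof.* Let $R_0$ consist of the vertices of $R$ with at most $m$ neighbors in $R$. Whether $v\in R$ is independent of which neighbors of $v$ lie in $R$, so $\mathbf E|R_0|=qN\sigma$. The definition of $\Psi$ gives $\alpha(H[R])\ge\Psi(m)|R_0|$.

Also $\lambda^{\alpha(H[R])}\le Z_{H[R]}(\lambda)$ and $\mathbf E\,Z_{H[R]}(\lambda)=Z_H(q\lambda)$. Therefore

$$\begin{aligned}
qN\sigma\,\Psi(m)\ln\lambda&\le\mathbf E\ln Z_{H[R]}(\lambda)\\
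&\le\ln Z_H(q\lambda)&&\text{by Jensen's inequality}\\
&\le\frac ND\int_0^1\frac{\ln(1+\lambda tx^s)}{x^s}\,dx&&\text{by Lemma A.1.}
\end{aligned}$$

Divide by $qN\ln\lambda=(tN/D)\ln\lambda$. □

*Proof of Theorem 3.2.* Put $t=(m+1)/2$. We first show that every $\theta$-critical conflict graph has $D<t$. Suppose that one has $D\ge t$, and apply Lemma A.2 to it. Markov's inequality gives

$$1-\sigma\le\frac{q(D-1)}{m+1}\le\frac12.$$

For $A>0$, the substitution $y=Ax^s$ and an integration by parts give

$$\begin{aligned}
\int_0^\infty\frac{\ln(1+Ax^s)}{x^s}\,dx
&=\theta A^{1-\theta}\int_0^\infty y^{\theta-2}\ln(1+y)\,dy\\
&=\frac{\theta A^{1-\theta}}{1-\theta}\int_0^\infty\frac{y^{\theta-1}}{1+y}\,dy
=\frac{A^{1-\theta}}{1-\theta}\cdot\frac{\pi\theta}{\sin\pi\theta}.
\end{aligned}$$

Take $\lambda=e^{1/(1-\theta)}$ and $A=\lambda t$. Then Lemma A.2 yields

$$\Psi(m)\le\frac{2e\pi\theta}{\sin\pi\theta}\,t^{-\theta}\le C_\theta(m+1)^{-\theta},$$

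contrary to the hypothesis.

Now let $H$ be any conflict graph, and let $J$ be a nonempty induced subgraph maximizing $|J|/D(J)^\theta$. Then $J$ is $\theta$-critical, so $D(J)<(m+1)/2$. At least half of its vertices therefore have degree at most $m$ in $J$. Since $D(J)\ge1$,

$$\alpha(H)\ge\frac{\Psi(m)}2|J|\ge\frac{\Psi(m)}2\cdot\frac{|J|}{D(J)^\theta}\ge\frac{\Psi(m)}2\cdot\frac{|H|}{D(H)^\theta}.$$

In particular,

$$\Psi(\ell)\ge\tfrac12\Psi(m)(\ell+1)^{-\theta}\qquad\text{for all }\ell.\tag{3}$$

Hence $\Psi(2\ell)\ge\frac14\Psi(m)(\ell+1)^{-\theta}$, and part 3 of Lemma 2.2 gives the schedule. □

*Proof of Theorem 3.1.* Define

$$\kappa=\limsup_{\ell\to\infty}\frac{\ln(1/\Psi(\ell))}{\ln\ell}.$$

Since $1/(\ell+1)\le\Psi(\ell)\le1$, we have $\kappa\in[0,1]$. If $\kappa=0$, then the limit exists and (a) is trivial.

Suppose that $\kappa>0$, and let $0<\theta<\kappa$. If the hypothesis of Theorem 3.2 held for some $m$, then (3) would give $\kappa\le\theta$. So

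$$\Psi(m)\le C_\theta(m+1)^{-\theta}\qquad\text{for every }m\ge1.$$

The corresponding lower limit is thus at least $\theta$. Letting $\theta\uparrow\kappa$ proves that $\Psi(\ell)=\ell^{-\kappa+o(1)}$, and it also proves (a). The claims about $\Phi$ and about a single schedule follow from Lemma 2.2.

It remains to prove (b), so let $\kappa=1$. For each $\theta\in(0,1)$, the $\theta$-critical conflict graphs have unbounded $D$. Indeed, suppose that they all had $D\le B$. The Caro–Wei bound would give $\alpha(J)\ge|J|/B$ for each of them. Passing to a maximizing subgraph as above would give $\alpha(H)\ge|H|/(B\,D(H)^\theta)$ for every conflict graph $H$. This would imply $\kappa\le\theta$.

Fix $m\ge8$, and put $\lambda=t=m-m^{2/3}$. Take $s=1/\theta>1$ so close to $1$ that $t_s=(s+1)t/2$ is less than $m$. Apply Lemma A.2 to a $\theta$-critical conflict graph with $D\ge t$. By the degree bound in Lemma A.1, the number of neighbors of any vertex in $R$ has mean and variance at most $t_s$. Chebyshev's inequality then gives

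$$\left(1-\frac{t_s}{(m-t_s)^2}\right)\Psi(m)\le\frac1{t\ln t}\int_0^1\frac{\ln(1+t^2x^s)}{x^s}\,dx.$$

This inequality no longer involves the graph. The integrand is at most $t^2$, so we may let $s\downarrow1$ to obtain

$$\left(1-m^{-1/3}\right)\Psi(m)\le\frac1{t\ln t}\int_0^{t^2}\frac{\ln(1+y)}y\,dy\le\frac{2\ln^2t+2}{t\ln t}.$$

The last step uses $\ln(1+y)\le y$ for $y\le1$ and $\ln(1+y)\le\ln y+1/y$ for $y\ge1$. Since $t=(1-o(1))m$, this proves (b), with a bound that does not depend on $\mathcal G$. □

*Proof of Corollary 3.1.1.* Let $\mathcal G$ be the family of all ontologies satisfying the hypothesis for the given $\epsilon$ and $m$. By (1) with unit weights, this family has $\Psi(m)\ge(2+\epsilon)\ln m/m$. For sufficiently large $m$, Theorem 3.1(b) rules out $\kappa=1$. The schedule in part 3 of Lemma 2.2 is then positive everywhere and equal to $\ell^{-\kappa+o(1)}$ with $\kappa<1$. It is at least $\delta\ell^{-1+\delta}$ for a small enough $\delta>0$. This $\delta$ depends only on $\mathcal G$, and hence only on $\epsilon$ and $m$. □

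*Proof of Proposition 4.1.* For necessity, apply (1) with unit weights to a clique of size $\min(\ell+1,\omega)$, and use the monotonicity of $\phi$.

For sufficiency, let $Q$ be a clique in a conflict graph $H$. Each $v\in Q$ has $\min(\deg_Hv+1,\omega)\ge|Q|$. So the numbers $\phi(\deg_Hv)$ sum to at most $1$ over $Q$. In a perfect graph, a nonnegative vector with sum at most $1$ on every clique is a convex combination of indicators of independent sets [Chv75]. This gives (1). □

*Proof of Proposition 4.2.* For the upper bound on $\kappa$ we use the rounding of [KMS98]. Fix $\theta>(1-\rho)/(1+\rho)$. Let $H$ be a conflict graph of maximum degree at most $\ell$, with unit vectors $z_v$. For a standard Gaussian vector $\xi$, put

$$U=\{v:\langle\xi,z_v\rangle\ge\sqrt{2\theta\ln\ell}\}.$$

Each vertex lies in $U$ with probability $\ell^{-\theta+o(1)}$. An edge $uv$ has $\|z_u+z_v\|^2\le2-2\rho$, so both of its ends lie in $U$ with probability at most $\ell^{-2\theta/(1-\rho)}$. Each vertex is therefore an isolated vertex of $H[U]$ with probability at least

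$$\ell^{-\theta+o(1)}-\ell^{1-2\theta/(1-\rho)}=\ell^{-\theta+o(1)}.$$

Hence $\kappa\le\theta$.

For the lower bound we sample edges, as in [FLS04]. Fix $\rho'\in(\rho,1)$ and put $s=(1+\rho')/(1-\rho')$. Let $b$ be a negative power of $2$, and put $K=\lceil3b^{-s}\ln(e/b)\rceil$.

Let $x,y\in\{\pm1\}^k$ be uniform, with independent coordinate pairs satisfying $\mathbf E\,x_iy_i=-\rho'$. Reverse hypercontractivity [MOR+06] gives

$$\mathbf{Pr}[x\in A,\ y\in A]\ge b^{2/(1-\rho')}=b^{s+1}$$

for every set $A$ of density $b$.

Put $N=2^k$, draw $KN$ such pairs independently, and make a pair an edge if $\langle x,y\rangle\le-\rho k$. The result is a conflict graph of $\mathcal G_\rho$. For large $k$, the law of large numbers shows that a draw fails to be an edge with probability at most $b^{s+1}/2$. The expected number of independent sets of size $bN$ is then at most

$$(e/b)^{bN}\exp\left(-KNb^{s+1}/2\right)<1.$$

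Fix an outcome with no such set. At least half of its vertices have degree at most $4K$, so $\Psi(4K)\le2b$. Letting $b\to0$ gives $\kappa\ge1/s$. Now let $\rho'\downarrow\rho$. □

*Proof of Theorem 5.1.* By Lemma 2.2, we have $1/\chi\le\Phi(\ell)\le1/2$ for all $\ell\ge1$. For each $i=1,\dots,\lfloor\log_2\chi\rfloor$, consider the schedule equal to $2^{-i-1}$ at those $\ell\ge1$ with $\Phi(\ell)>2^{-i-1}$, and equal to $0$ at the other $\ell\ge1$. On the possible degrees $0,\dots,d-1$ it is bounded by a step schedule, so it is enforcing. Every $\ell\ge1$ has $2^{-i-1}<\Phi(\ell)\le2^{-i}$ for one of these $i$. The average of these schedules therefore proves the first claim.

For the second claim, we begin with a building block. *For all $B,c\ge1$ there is a graph $X$ with $c\le\chi_f(X)\le c+1$ whose induced subgraphs of maximum degree at most $B$ all have $\chi_f\le4$.*

To see this, choose $\rho<1$ with $\arccos(\rho)/(2\pi)\le1/(4B)$. In a conflict graph of $\mathcal G_\rho$, a random hemisphere contains each vertex with probability $1/2$. It contains both ends of an edge with probability at most $1/(4B)$. Keeping the isolated vertices in the hemisphere shows that $\chi_f\le4$ when the maximum degree is at most $B$. By Proposition 4.2, the conflict graphs of $\mathcal G_\rho$ have unbounded $\chi_f$. Deleting a vertex lowers $\chi_f$ by at most $1$, so one of them has $\chi_f\in[c,c+1]$.

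We combine these blocks by a construction in the style of Zykov [Zyk49]. Fix $T\ge4$, and put $c_i=T2^i$ and $M=c_T+1$. Let $J_0$ be the graph with no vertices. Once $J_i$ is defined, put $B_i=|J_i|+TM$. For $i=1,\dots,T$, build $J_i$ as follows.

- Take a block $X_i$ with parameters $B_{i-1}$ and $c_i$.
- For each $M$-tuple of vertices of $X_i$, with repetitions allowed, add a new copy of $J_{i-1}$. Join all its vertices to all entries of the tuple.

Let $G'=J_T$. The vertices in copies of $X_i$ form *level $i$*, which induces a disjoint union of such copies. A vertex of level $i$ has neighbors only in its own copy of $J_i$ and among at most $M$ vertices of each higher level. So its degree is at most $B_i$.

Consider an induced subgraph of maximum degree at most $B_i$. Its part in a level $j>i$ has $\chi_f\le4$, since $B_{j-1}\ge B_i$. By subadditivity, the whole subgraph has

$$\chi_f\le\sum_{j\le i}(c_j+1)+4(T-i)\le2c_i+4T\le4c_i.$$

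Consequently,

$$\Phi(B_i)\ge\frac1{4c_i}\qquad\text{and}\qquad c_T\le\chi\le4c_T.\tag{4}$$

Next we define weights. Put $\chi_i=\chi_f(X_i)$, and choose weights $w_i$ on $X_i$ with total $\chi_i$ and $\alpha_{w_i}(X_i)=1$. In $J_i$, use $w_i$ on $X_i$. On the copy of $J_{i-1}$ attached to $(v_1,\dots,v_M)$, use the weights of $J_{i-1}$ multiplied by

$$\prod_{r=1}^M\frac{w_i(v_r)}{\chi_i}.$$

These multipliers sum to $1$. So level $i$ of $J_T$ has total weight $\chi_i\ge c_i$.

We claim that $\alpha_w(J_i)\le2$ for all $i$. This holds for $J_0$. Suppose that an independent set of $J_i$ has weight $x\in[0,1]$ in $X_i$. It can meet only those copies of $J_{i-1}$ whose tuples it avoids. Their multipliers sum to $(1-x/\chi_i)^M\le e^{-x}$, because $M\ge\chi_i$. By induction, its total weight is at most $x+2e^{-x}$. This convex function is at most $2$ at both ends of $[0,1]$, which proves the claim.

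If $\phi$ enforces $G$, then (1) gives

$$\sum_{i=1}^Tc_i\,\phi(B_i)\le2.$$

So some $i$ has $\phi(B_i)\le2/(Tc_i)$, which is at most $(8/T)\,\Phi(B_i)$ by (4). Also by (4), $\chi$ tends to infinity with $T$, and $\log_2\chi\le T+2+\log_2T\le2T$. Hence $\phi(B_i)\le16\,\Phi(B_i)/\log_2\chi$. □
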